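# On Infinite-Order Bias Reduction by Convex Skewing for Kernels with a Finite First Moment

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Park and Kim (2000) obtained bias of order $h^4$ from a convex combination of three tangent lines of a kernel density estimator with bandwidth $h$. We determine how far such combinations can go, for symmetric nonnegative kernels under a mild regularity condition. If the kernel has a finite first absolute moment, one fixed continuous mixture of tangent lines has bias $o(h^r)$ whenever the density has $r$ continuous derivatives near the point of estimation, for every $r$. Its asymptotic variance does not exceed that of the original estimator. If that moment is infinite, no mixture has bias $O(h^{1+\eta})$ for all smooth densities, for any $\eta>0$. For kernels with kurtosis below nine, passing order four with a single bandwidth requires heavy-tailed weights.

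## 1. Introduction

A kernel density estimator with a symmetric nonnegative kernel of finite variance has bias of order $h^2$ in general, however smooth the density may be. General accounts are given by Silverman (1986) and Wand and Jones (1995).

The classical remedy uses negative weights. It includes the generalized jackknife of Schucany and Sommers (1977), the higher-order kernels of Fan and Hu (1992), and the infinite-order or flat-top kernels of Devroye (1992) and Politis and Romano (1999). Hall and Minnotte (2002) reached any finite order by moving the data. Skewing instead takes a convex combination of fits centred away from the point of interest. It was developed by Choi and Hall (1998) for local linear regression and by Cheng, Choi, Fan and Hall (2000) for locally parametric density estimation. Kim, Park and Kim (2000) applied it to tangent lines of the kernel estimator, and Kim, Kim and Park (2003) related that estimator to the jackknife. These skewed estimators have bias $O(h^4)$, and we know of no earlier general result on higher orders for skewing.

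In this paper we keep the kernel, the single bandwidth and the convexity of Kim, Park and Kim (2000), and change only the distribution of the shifts. Under the regularity condition (K) below, we show that infinite order is attainable if and only if the kernel has a finite first absolute moment. The proof finds positive weights for which the mixture of tangent lines is exactly a flat-top estimator. The rates are therefore those of flat-top kernels. What is new is that convex skewing attains them, together with the exact condition under which it does.

Section 2 gives the estimator and two theorems on the limits of the method. It also gives a version with $2m+1$ terms, two bandwidths and bias $O(h^{4m+2})$, for rapidly decreasing kernels and sufficiently smooth densities, and a correction for nonnegativity. Section 3 evaluates constants for the Gaussian kernel. Proofs are in the Appendix.

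## 2. The Proposed Estimator

### 2.1 The Estimator

Suppose that $X_1,\dots,X_n$ are independent with density $f$, and write
$$\hat f_h(x)=\frac1{nh}\sum_i K\Big(\frac{x-X_i}{h}\Big).$$
The following condition is assumed throughout.

**(K)** $K$ is a symmetric Lipschitz probability density, $|u|K(u)\to0$ as $|u|\to\infty$, and $(1+|u|)K'(u)$ is bounded.

We set $K'=0$ where the derivative does not exist. The Gaussian, Epanechnikov, Laplace and Student $t$ kernels satisfy (K). Put $\mu_k=\int u^kK(u)du$ when this exists, and $\varphi_g(t)=\int e^{itu}g(u)du$.

The tangent to $\hat f_h$ at $x+lh$ takes at $x$ the value
$$T(x;l)=\hat f_h(x+lh)-lh\hat f_h'(x+lh).$$
For a probability distribution $W$ of shifts, define
$$\tilde f_W(x)=\int T(x;l)\,W(dl). \tag{1}$$
This is a kernel estimator with bandwidth $h$ and kernel
$$K_W(u)=\int\{K(u+l)-lK'(u+l)\}\,W(dl). \tag{2}$$
By (K), the integrand is bounded by a constant times $1+|u|$, so $W$ need not have any moments. Kim, Park and Kim (2000) use masses proportional to $\lambda,1,\lambda$ at $-l,0,l$, where $l^2=(1+2\lambda)\mu_2/(2\lambda)$.

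To motivate our choice, suppose that $W$ has a symmetric density $w$. Integration by parts in (2) suggests that $K_W=K*M$ with $M(l)=\{l^2w(l)\}'/l$. For the Fejér density $w(l)=(1-\cos l)/(\pi l^2)$, this $M$ is the sinc kernel $\sin l/(\pi l)$. Positive weights can thus produce a factor of infinite order. It remains to remove the factor $K$ without losing positivity.

Let $\nu$ be a probability density on $(0,1)$ with $\int s^{-1}\nu(s)ds<\infty$, and put
$$L(u)=\int_0^1\frac{\sin su}{\pi u}\,\nu(s)ds. \tag{3}$$
We call $L$ a *target* if it is integrable. Then $\varphi_L(t)=\int_{|t|}^\infty\nu(s)ds$. Examples are the trapezoidal kernel and the kernels with $\varphi_L(t)=(1-|t|^\alpha)_+$, $\alpha>1$. If $\nu$ is infinitely differentiable with compact support in $(0,1)$, we call $L$ a *smooth flat-top target*. It is then a Schwartz function with $\varphi_L=1$ near zero, so all its moments of positive order vanish.

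For a large constant $c$, define
$$M(u)=\frac1{2\pi}\int_{-1/c}^{1/c}\frac{\varphi_L(ct)}{\varphi_K(t)}\cos(tu)\,dt,\qquad w(l)=\frac1{l^2}\int_0^l uM(u)\,du. \tag{4}$$
The proposed estimator $\tilde f$ is (1) with $W(dl)=w(l)dl$. The weights depend only on $K$, $L$ and $c$. Mixtures of Fejér densities go back to Pólya (1949), and $M$ is a deconvoluting kernel in the sense of Stefanski and Carroll (1990). The main point to be proved is that $w$ is positive.

**Theorem 2.1 (Bias of $\tilde f$).** *Assume (K) and $\int|u|K(u)du<\infty$, and let $L$ be a target. There are positive constants $c_0,C_1,C_2$, depending only on $K$ and $L$, such that the following hold for every $c\ge c_0$.*

*(i) The function $w$ is a symmetric probability density, with*
$$C_1\min(c^{-1},cl^{-2})\le w(l)\le C_2\min(c^{-1},cl^{-2}),$$
*and $K_W(u)=c^{-1}L(u/c)$ for all $u$.*

*(ii) Let $L$ be a smooth flat-top target. For every integer $r\ge0$ and every density $f$ with $r$ continuous derivatives in a neighborhood of $x$,*
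$$E\tilde f(x)-f(x)=o(h^r)\qquad\text{as }h\to0.$$
*If $f$ is continuous and $\varphi_f$ has compact support, the bias is zero for all small $h$.*

With four derivatives, the $O(h^4)$ of Kim, Park and Kim (2000) thus becomes $o(h^4)$, and the same estimator benefits from every further derivative. The kernel need not have a fourth moment, or even a second.

**Theorem 2.2 (Variance and MISE of $\tilde f$).** *Assume (K) and $\int|u|K(u)du<\infty$. Let $L$ be a smooth flat-top target and $c\ge c_0$.*

*(i) If $f$ is continuous near $x$ and $h\to0$, then*
$$\operatorname{Var}\tilde f(x)=\frac{f(x)}{cnh}\int L^2+o\{(nh)^{-1}\}.$$

*(ii) Suppose that $f\in L^2$ and that $|\varphi_f|$ is nonincreasing on $[0,\infty)$. For every $n$, the infimum over $L$, $c$ and $h$ of the mean integrated squared error (MISE) of $\tilde f$ equals the minimum MISE of all estimators $n^{-1}\sum_iH(x-X_i)$ with $H\in L^2$.*

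**Remark 2.1 : The choice of $c$.** If $c\ge\int L^2/\int K^2$, the leading variance term is at most that of $\hat f_h$. This reflects the fact that $\tilde f$ smooths on the scale $ch$. Part (ii) is a comparison free of scale. It shows, for example, that at normal, Cauchy and Laplace densities convexity costs nothing against the optimal kernel of Watson and Leadbetter (1963), at any sample size. Both sides of that comparison are tuned to $f$.

### 2.2 Limits of Skewing

The moment condition in Theorem 2.1 cannot be weakened.

**Theorem 2.3 (Necessity of the first moment).** *Assume (K) and $\int|u|K(u)du=\infty$. Let $f$ be a symmetric, twice continuously differentiable density with compact support, nonincreasing on $[0,\infty)$. Then for every probability distribution $W$ and every $\eta>0$,*
$$\limsup_{h\to0}h^{-1-\eta}\,|E\tilde f_W(0)-f(0)|=\infty.$$

Theorems 2.1 and 2.3 give a dichotomy. For a kernel satisfying (K), either one fixed $W$ attains every order, or no fixed $W$ attains any order above one for all smooth densities. The $t_2$ kernel is of the first kind and the Cauchy kernel is of the second.

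Our weights put mass of order $1/A$ outside $[-A,A]$. The next theorem shows that, for the usual kernels, this cannot be replaced by $o(1/A)$.

**Theorem 2.4 (Necessity of heavy tails).** *Assume (K) and $\mu_4<\infty$, and suppose that $A\,W\{|l|>A\}\to0$ as $A\to\infty$. Suppose also that $\int(1+u^4)|K_W|<\infty$, $\int K_W=1$, and $\int u^kK_W=0$ for $k=1,2,3$. Then*
$$\int u^4K_W(u)du\le\mu_4-9\mu_2^2.$$
*Equality holds when $W$ has mass $1/2$ at each of $\pm\mu_2^{1/2}$.*

The kurtosis $\mu_4/\mu_2^2$ is $3$ for the Gaussian kernel, $15/7$ for the Epanechnikov and $6$ for the Laplace. For these kernels no finite convex combination of tangents to $\hat f_h$ has order above four.

**Remark 2.2 : The three-point estimator.** If $W$ is symmetric with finite support and second moment $\mu_2$, direct integration gives $\int u^4K_W=\mu_4-6\mu_2^2-3\int l^4W(dl)$. For the weights of Kim, Park and Kim (2000) this is $\mu_4-3(1+6\lambda)\mu_2^2/(2\lambda)$. The factor $1+5\lambda$ in their Theorem 2.1 should therefore read $1+6\lambda$. Their limiting case $\lambda=\infty$ attains the bound in Theorem 2.4.

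### 2.3 Finitely Many Tangent Lines

Finitely many lines do suffice for any finite order if the unshifted term has a larger bandwidth. The use of two bandwidths is borrowed from Schucany and Sommers (1977), but here all weights are positive. Let
$$\check f(x)=p\,\hat f_{Rh}(x)+\sum_{j=1}^m\frac{q_j}2\{T(x;l_j)+T(x;-l_j)\}. \tag{5}$$

**Theorem 2.5 (Bias and variance of $\check f$).** *Assume (K), and that $K$ and $K'$ decrease faster than every power. For each $m\ge1$ and all sufficiently large $R$, there are positive $p,q_j,l_j$, depending only on $K,m,R$ and satisfying $p+\sum q_j=1$, with the following property. If $f$ has $4m+2$ continuous derivatives near $x$, then as $h\to0$,*
$$E\check f(x)-f(x)=O(h^{4m+2}),\qquad \operatorname{Var}\check f(x)=O\{(nh)^{-1}\}.$$

In particular, a convex combination of three terms already gives order six.

### 2.4 Correction for Nonnegativity

Tangent lines can be negative, and so can $\tilde f$. The correction of Glad, Hjort and Ushakov (2003) subtracts a constant determined by the whole curve. Since our assumptions on $f$ are local, we use instead the running maximum that Berg and Politis (2009) applied to estimators of distribution functions. Let $\tilde F(x)=\int_{-\infty}^x\tilde f$, and put
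$$\bar f(x)=\begin{cases}\tilde f(x)&\text{if }\ \tilde F(x)=\sup_{y\le x}\tilde F(y)<1,\\ 0&\text{otherwise.}\end{cases}$$

**Theorem 2.6 (The corrected estimator).** *Under the conditions on $K$, $L$ and $c$ in Theorem 2.2, $\bar f$ is a probability density for every sample. If $f$ is continuous near $x$, $f(x)>0$, $h\to0$ and $nh/\log n\to\infty$, then*
$$E\{\bar f(x)-\tilde f(x)\}^2=O(n^{-k})\quad\text{for every }k.$$
*Under these conditions $\bar f(x)$ has the variance expansion of Theorem 2.2(i), and has bias $o(h^r)$ whenever $f$ has $r$ continuous derivatives near $x$.*

## 3. Numerical Results

The figures below come from closed formulas. Take $K=\phi$, the N(0,1) density, and $m=1$ in (5), and write $q=1-p$ and $a=l_1^2$. The second and fourth moments of the resulting kernel are
$$pR^2+q(1-a)\qquad\text{and}\qquad 3pR^4+q(3-6a-3a^2).$$
Both vanish for
$$p=3-2\sqrt2,\qquad a=1+\sqrt2,\qquad R^2=4+2\sqrt2. \tag{6}$$
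The sixth moment is then $15pR^6+q(15-45a-45a^2-5a^3)=240+160\sqrt2$.

Let $V$ be the integral of the squared kernel divided by $\int\phi^2$. With $\sigma^2=1+R^2$, Parseval's identity gives
$$V=q^2\Big\{\frac12+\frac a4+e^{-a}\Big(\frac12+\frac{3a}4+\frac{a^2}2\Big)\Big\}+\frac{p^2}R+\frac{2\sqrt2\,pq}{\sigma}\Big(1+\frac a{\sigma^2}\Big)e^{-a/(2\sigma^2)}.$$
Among kernels of a given order $r$, with $r$th moment $\beta$, the optimized asymptotic MISE is proportional to $(|\beta|V^r)^{2/(2r+1)}$.

| Estimator | $r$ | $\beta$ | $V$ | $\lvert\beta\rvert V^r$ |
|---|---|---|---|---|
| Kim, Park and Kim, $\lambda=1/2$ | 4 | $-9$ | 1.242 | 21.4 |
| Kim, Park and Kim, $\lambda=\infty$ | 4 | $-6$ | 1.394 | 22.6 |
| Three terms with constants (6) | 6 | 466.3 | 1.250 | 1783 |
| Kernel $(15-10u^2+u^4)\phi(u)/8$ | 6 | 15 | 2.212 | 1757 |

The last row is the sixth-order kernel of Wand and Schucany (1990). The three-term convex combination comes within 0.3% of it in optimized asymptotic MISE.

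## Appendix : Proofs

We use two preliminary facts. First, if $\int(1+|u|)|g(u)|du<\infty$ and $G=K*g$, then (2) and Fubini's theorem give
$$\int K_W(u)g(-u)du=\int\{G(l)-lG'(l)\}\,W(dl). \tag{A.1}$$

Second, let $H$ be bounded and decrease faster than every power, and let the density $f$ have $r$ continuous derivatives on $[x-\delta,x+\delta]$. Then
$$\int H(u)f(x-hu)du=\sum_{k=0}^r\frac{(-h)^kf^{(k)}(x)}{k!}\int u^kH(u)du+o(h^r). \tag{A.2}$$
On $|u|\le\delta/h$ this follows from Taylor's theorem and dominated convergence. The rest of the left side is at most $h^{-1}\sup_{|u|>\delta/h}|H(u)|$ in absolute value. This bound and the tails of the moment integrals are smaller than every power of $h$.

Below, $C$ denotes a constant that may change from line to line.

### Proof of Theorem 2.1

Write $J_g(l)=\int_0^lug(u)du$.

*Step 1: the target.* By (3),
$$J_L(l)=\frac1\pi\int_0^1\frac{1-\cos sl}{s}\,\nu(s)ds.$$
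This function is continuous, bounded, and positive for $l\ne0$. As $l\to0$, $J_L(l)/l^2\to(2\pi)^{-1}\int s\nu(s)ds>0$. As $|l|\to\infty$, $J_L(l)\to\pi^{-1}\int s^{-1}\nu(s)ds>0$ by the Riemann–Lebesgue lemma. Hence there are $a_1,a_2>0$ with
$$a_1\min(l^2,1)\le J_L(l)\le a_2\min(l^2,1). \tag{A.3}$$

*Step 2: removing $K$.* We use the Neumann series familiar from the proof of Wiener's lemma. The norm $\|g\|=\int(1+|u|)|g(u)|du$ is complete and satisfies $\|g_1*g_2\|\le\|g_1\|\|g_2\|$.

Put $\epsilon=1/c\le1$ and $K_\epsilon(u)=\epsilon^{-1}K(u/\epsilon)$. Fix a real, even Schwartz function $\Gamma$ with $\varphi_\Gamma=1$ on $[-1,1]$, and let $D=\Gamma-\Gamma*K_\epsilon$. Then
$$\|D\|\le\int\|\Gamma-\Gamma(\cdot-\epsilon v)\|\,K(v)dv.$$
The norm in the integrand tends to zero with $\epsilon$ and is at most $(2+|v|)\|\Gamma\|$. Since $\int|v|K(v)dv<\infty$, dominated convergence gives $\|D\|\to0$.

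For small $\epsilon$, the series of convolution powers $\Delta=\sum_{j\ge1}D^{*j}$ therefore converges, and $\|\Delta\|\to0$ as $\epsilon\to0$. For $|t|\le1$ we have $\varphi_D(t)=1-\varphi_K(\epsilon t)$, so $\varphi_K(\epsilon t)\ne0$ and $1+\varphi_\Delta(t)=1/\varphi_K(\epsilon t)$. Since $\varphi_L$ vanishes outside $[-1,1]$, the function
$$N=L+L*\Delta$$
satisfies $N*K_\epsilon=L$. It is even, bounded, continuous and integrable, with $\int N=1$. Comparing Fourier transforms with (4),
$$M(u)=\epsilon N(\epsilon u),\qquad (K*M)(u)=\epsilon L(\epsilon u). \tag{A.4}$$

*Step 3: positivity.* Clearly $|J_{L*\Delta}(l)|\le\frac12 l^2\|L\|_\infty\|\Delta\|$. Moreover,
$$\int_0^luL(u-y)du=J_L(l-y)-J_L(-y)+y\int_{-y}^{l-y}L(v)dv,$$
which is at most $a_2+|y|\int|L|$ in absolute value. Integrating against $\Delta(y)$ gives $|J_{L*\Delta}(l)|\le C\|\Delta\|$. Together, these bounds give
$$|J_{L*\Delta}(l)|\le C\|\Delta\|\min(l^2,1),$$
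with $C$ depending only on $L$. By (A.3), for all small $\epsilon$,
$$\tfrac12a_1\min(l^2,1)\le J_N(l)\le2a_2\min(l^2,1).$$
Since $w(l)=J_N(\epsilon l)/(\epsilon l^2)$, the function $w$ is even and satisfies the stated bounds.

*Step 4: the kernel.* The function $lw(l)$ is locally absolutely continuous, tends to zero at $\pm\infty$, and has derivative $M-w$. Hence $\int w=\int M=1$. Integrating by parts in (2),
$$K_W(u)=\int K(u+l)\big[w(l)+\{lw(l)\}'\big]dl=\int K(u+l)M(l)dl.$$
As $M$ is even, this equals $\epsilon L(\epsilon u)$ by (A.4). This proves (i).

For (ii), apply (A.2) with $H=K_W$, whose integral is one and whose other moments vanish. Finally, $E\tilde f$ has Fourier transform $\varphi_L(cht)\varphi_f(t)$. If $\varphi_f$ has compact support, this equals $\varphi_f(t)$ for all $t$ once $h$ is small. ∎

### Proof of Theorem 2.2

We have
$$\operatorname{Var}\tilde f(x)=\frac1{nh}\int K_W^2(u)f(x-hu)du-\frac1n\{E\tilde f(x)\}^2.$$
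Part (i) follows from (A.2) with $r=0$, since $\int K_W^2=c^{-1}\int L^2$.

For (ii), put $P=|\varphi_f|^2$ and $\theta=nP/\{1+(n-1)P\}$. Following Watson and Leadbetter (1963), apply Parseval's identity and complete the square:
$$2\pi\,\mathrm{MISE}(H)=\int\Big\{|1-\varphi_H|^2P+|\varphi_H|^2\frac{1-P}n\Big\}=\int P(1-\theta)+\int\Big(P+\frac{1-P}n\Big)|\varphi_H-\theta|^2.$$
The minimum is attained at $\varphi_H=\theta$, and the last integral is at most $\int|\varphi_H-\theta|^2$.

The function $\theta$ is even, continuous, integrable and nonincreasing on $[0,\infty)$, with $\theta(0)=1$. So $\theta(t)=\Pr(S>|t|)$ for a positive random variable $S$ with finite mean. Clip $S$ to $[1/k,k]$, and add an independent variable with an infinitely differentiable density supported in $[0,1/k]$. The result $S_k$ satisfies $E|S_k-S|\to0$. Hence $\Pr(S_k>|t|)\to\theta(t)$ in $L^1$, and by boundedness in $L^2$.

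Let $\nu$ be the density of $S_k/(k+2)$. The corresponding $L$ is a smooth flat-top target with $\varphi_L\{(k+2)t\}=\Pr(S_k>|t|)$. Take $c\ge c_0$ and $h=(k+2)/c$. By Theorem 2.1(i), $\tilde f$ is then the estimator with $\varphi_H(t)=\Pr(S_k>|t|)$. Letting $k\to\infty$ proves (ii). ∎

### Proof of Theorem 2.3

For $A>0$, let
$$Q(A)=A-\int K_W(u)(A-|u|)_+\,du.$$
We first show that $Q(A)\to\infty$. By (A.1) with $g(u)=(A-|u|)_+$, we have $Q(A)=\int F_A(l)W(dl)$, where
$$F_A(l)=\int_0^\infty\{z(l,u)+z(l,-u)\}K(u)du,\qquad z(l,u)=\begin{cases}u\operatorname{sign}(l+u),&|l+u|<A,\\ A,&|l+u|\ge A.\end{cases}$$
The function $F_A$ is even, so it suffices to consider $l\ge0$.

Suppose $l\le A$. The sum in braces is nonnegative for $u<l$, is at least $2u$ for $l<u<A$, and is nonnegative for $u>A$. Thus
$$F_A(l)\ge2\int_l^AuK(u)du.$$

Suppose $l>A$. Then $z(l,u)=A$ for all $u>0$. Also $z(l,-u)\ge0$, except when $l-A<u<l$, where it equals $-u$. Thus
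$$F_A(l)\ge\frac A2-\sup_{s\ge0}\int_s^{s+A}uK(u)du.$$
The supremum is $o(A)$, because $uK(u)$ is bounded and tends to zero. So for large $A$ we have $F_A(l)\ge0$ for all $l>A$.

Choose $l_0$ with $W([-l_0,l_0])\ge1/2$. For large $A$, the two cases give $Q(A)\ge\int_{l_0}^AuK(u)du$, which tends to infinity. Since $Q$ is continuous and $Q(0+)=0$, it is also bounded below.

Now let $b(h)=E\tilde f_W(0)-f(0)$ and $\rho=-f'$ on $(0,\infty)$. Then $\rho\ge0$, and $\rho(y)/y$ is bounded with bounded support. We have $f(v)=\int_{|v|}^\infty\rho(y)dy$ and $Q'(A)=1-\int_{-A}^AK_W$. Therefore
$$b(h)=-\int_0^\infty\rho(y)Q'(y/h)dy,$$
and
$$\int_\delta^1\frac{b(h)}{h^2}dh=-\int_0^\infty\frac{\rho(y)}y\{Q(y/\delta)-Q(y)\}dy.$$
By Fatou's lemma, the right side tends to $-\infty$ as $\delta\to0$. If $b(h)$ were $O(h^{1+\eta})$, the left side would stay bounded. ∎

### Proof of Theorem 2.4

Symmetrizing $W$ replaces $K_W$ by its even part, so we may assume that $W$ is symmetric. Let $\Lambda$ have distribution $W$ and characteristic function $\varphi$, and put $\beta=\int u^4K_W$. Choose $t_0>0$ with $\varphi_K>0$ on $[0,t_0]$. On this interval let $\psi=\varphi_{K_W}/\varphi_K$. Then
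$$\psi(t)=1+\frac{\mu_2}2t^2+\frac{6\mu_2^2-\mu_4+\beta}{24}t^4+o(t^4). \tag{A.5}$$

For $\chi\in C_c^\infty(0,t_0)$, put $g(y)=\int\chi(t)\varphi_K(t)^{-1}\cos(ty)dt$. Since $\varphi_K$ has four continuous derivatives, $g(y)=O(y^{-4})$, and (A.1) applies. Here $G(y)=\int\chi(t)\cos(ty)dt$, and integration by parts gives
$$G(l)-lG'(l)=\int\{\chi+(t\chi)'\}\cos(tl)dt.$$
So (A.1) reads $\int\chi\psi=\int\{\chi+(t\chi)'\}\varphi$. That is, $\varphi-t\varphi'=\psi$ on $(0,t_0)$ in the sense of distributions. As $\varphi$ and $\psi$ are continuous, the equation holds classically, and it can be written
$$\Big\{\frac{1-\varphi(t)}t\Big\}'=\frac{\psi(t)-1}{t^2}. \tag{A.6}$$

The tail condition gives
$$0\le1-\varphi(t)\le E\min(t^2\Lambda^2/2,\,2)=t^2\int_0^{2/t}A\Pr(|\Lambda|>A)dA=o(t).$$
We may therefore integrate (A.6) from zero with no constant term. By (A.5),
$$1-\varphi(t)=\frac{\mu_2}2t^2+\frac{6\mu_2^2-\mu_4+\beta}{72}t^4+o(t^4).$$
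Fatou's lemma gives $E\Lambda^2<\infty$, and dominated convergence then gives $E\Lambda^2=\mu_2$. Apply Fatou's lemma again, to the nonnegative quantity $t^{-4}(\cos t\Lambda-1+t^2\Lambda^2/2)$. This yields
$$3E\Lambda^4\le\mu_4-6\mu_2^2-\beta.$$
Since $E\Lambda^4\ge\mu_2^2$, the inequality follows.

For $\Lambda=\pm\mu_2^{1/2}$ with equal probabilities, let $U$ have density $K$ and be independent of $\Lambda$. Integration by parts gives $\int u^kK_W=E\{(\Lambda+U)^k-k\Lambda(\Lambda+U)^{k-1}\}$ for $k=2,4$. These values are $0$ and $\mu_4-9\mu_2^2$. ∎

### Proof of Theorem 2.5

The estimator (5) is a kernel estimator with bandwidth $h$. Its kernel is even, bounded and rapidly decreasing, with integral one. By (A.2), it suffices to make its moments of orders $2,4,\dots,4m$ vanish. The variance bound follows as in Theorem 2.2.

Let $U$ have density $K$. The moment of order $2k$ is
$$pR^{2k}\mu_{2k}+\sum_jq_jE\{(l_j+U)^{2k}-2kl_j(l_j+U)^{2k-1}\}.$$
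Divide by $pR^{2k}$, and set $\epsilon=1/R$, $v_j=q_j/p$ and $y_j=(l_j/R)^2$. The equations to be solved become
$$\mu_{2k}+\sum_{j=1}^mv_jP_k(y_j,\epsilon)=0,\qquad k=1,\dots,2m, \tag{A.7}$$
where, by symmetry of $U$, each $P_k$ is a polynomial, and $P_k(y,0)=-(2k-1)y^k$.

Define a positive measure $\tau$ on $(0,\infty)$ by
$$\int g\,d\tau=E\Big\{U^2\int_0^1g(s^2U^2)ds\Big\}.$$
It has infinite support, and $\int y^{k-1}d\tau=\mu_{2k}/(2k-1)$ for $k\ge1$. Gauss quadrature (Szegő, 1975, Sections 3.3 and 3.4) provides distinct nodes $y_1,\dots,y_m>0$ and weights $\omega_j>0$ that integrate every polynomial of degree at most $2m-1$ exactly against $\tau$. Hence these nodes and $v_j=\omega_j/y_j$ solve (A.7) at $\epsilon=0$.

At this solution, apart from nonzero row factors, the Jacobian in $(v_j,y_j)_{j\le m}$ has columns $(y_j^k)_k$ and $(v_jky_j^{k-1})_k$. A linear dependence among its rows would give a nonzero polynomial of degree at most $2m$ with a zero at the origin and a double zero at each $y_j$. This is impossible, so the Jacobian is nonsingular.

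By the implicit function theorem, (A.7) has a solution with all $v_j,y_j>0$ for every small $\epsilon$. Take $p=(1+\sum v_j)^{-1}$, $q_j=pv_j$ and $l_j=Ry_j^{1/2}$. ∎

### Proof of Theorem 2.6

The function $\tilde F$ is continuously differentiable and Lipschitz, with limits $0$ and $1$ at $-\infty$ and $\infty$. Let $F^*(x)=\sup_{y\le x}\tilde F(y)$. Then $\bar F=\min(F^*,1)$ is a Lipschitz distribution function.

On the set $\{\tilde F=F^*<1\}$ we have $\tilde f\ge0$. There $\bar F=\tilde F$, so $\bar F'=\tilde f$ almost everywhere on this set. On the open set $\{\tilde F<F^*\}$ the function $\bar F$ is locally constant, and on $\{F^*\ge1\}$ it equals one. Thus $\bar f\ge0$ and $\bar f=\bar F'$ almost everywhere, so $\bar f$ is a probability density.

Choose $\kappa,\delta>0$ so that $f$ is continuous and at least $3\kappa$ on $[x-2\delta,x+2\delta]$. Let $F$ be the distribution function of $f$, and consider the events
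$$\mathcal A=\{\tilde f\ge\kappa\text{ on }[x-\delta,x]\},\qquad\mathcal B=\{\|\tilde F-F\|_\infty<\kappa\delta\}.$$
On $\mathcal A\cap\mathcal B$, the function $\tilde F$ increases on $[x-\delta,x]$. For $y\le x-\delta$,
$$\tilde F(y)<F(x-\delta)+\kappa\delta\le F(x)-2\kappa\delta<\tilde F(x).$$
Also $\tilde F(x)<F(x)+\kappa\delta<1$. Hence $\bar f(x)=\tilde f(x)$ on $\mathcal A\cap\mathcal B$.

The argument for (A.2), with $r=0$, is uniform over $y\in[x-\delta,x]$. So $E\tilde f(y)\to f(y)$ uniformly there, and $\tilde f(y)$ is an average of independent terms whose absolute values and variances are at most $C/h$. For small $h$, Bernstein's inequality gives $\Pr\{\tilde f(y)<2\kappa\}\le e^{-nh/C}$. Since $|\tilde f'|\le C/h^2$, a grid of $O(h^{-2})$ points yields
$$\Pr(\mathcal A^c)\le Ch^{-2}e^{-nh/C}.$$

Next, $\tilde F=H*F_n$, where $F_n$ is the empirical distribution function and $H(u)=(ch)^{-1}L\{u/(ch)\}$. By uniform continuity of $F$,
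$$\|\tilde F-F\|_\infty\le\|F_n-F\|_\infty\int|L|+o(1),$$
with a nonrandom $o(1)$ term. The Dvoretzky–Kiefer–Wolfowitz inequality, $\Pr(\|F_n-F\|_\infty>s)\le2e^{-2ns^2}$ (Massart, 1990), gives $\Pr(\mathcal B^c)\le2e^{-n/C}$.

Since $nh/\log n\to\infty$, we have $h\ge1/n$ eventually, and both probabilities are $O(n^{-k})$ for every $k$. Finally, $|\bar f(x)-\tilde f(x)|\le C/h\le Cn$ for every sample. This proves the mean square bound. The statements on bias and variance follow from it and from Theorems 2.1 and 2.2, because $n^{-k}\le h^k$. ∎
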